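\documentclass{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]

\title{Exact spectral-norm backward errors for the $\top$-Stein equation and related matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the backward error of an approximate solution $Y$ of the $n\times n$ equation $X=AX^\top B+C$. The perturbations of $A$ and $B$ multiply each other, so the problem is nonconvex, and it was left open by Chiang. In the first part we solve it exactly in the spectral norm, with the perturbations of $A$ and $C$ measured as one block. The answer is a supremum over one scalar parameter, and nothing is assumed about the size of the residual or the rank of $Y$. The result covers linear matrix equations with any number of terms, when the perturbations are grouped into two blocks. In the second part we find the exact backward error of Lyapunov equations and of algebraic Riccati equations in Lur'e form, for spectral-norm perturbations of the system matrix. The final part shows that, for rational data, these backward errors can be compared with a threshold in polynomial time. The Frobenius-norm backward error of the $\top$-Stein equation is determined by our formula within a factor $\sqrt{2n}$, and we prove that computing it exactly is NP-hard.
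\end{abstract}

\section{Introduction}
Let $Y\in\mathbb{R}^{n\times n}$ be an approximate solution of the $\top$-Stein equation
\begin{equation}\label{TS}
X=AX^\top B+C,\qquad A,B,C\in\mathbb{R}^{n\times n}.
\end{equation}
We ask how far the data must be moved to make $Y$ an exact solution. Fix tolerances $\alpha,\beta,\gamma\ge0$, write $\delta A=\alpha E_1$, $\delta B=\beta F$, $\delta C=\gamma E_2$, and let $R=Y-AY^\top B-C$ be the residual. Then $Y$ solves the perturbed equation if and only if
\begin{equation}\label{pert}
R=\delta A\,Y^\top B+AY^\top\delta B+\delta C+\delta A\,Y^\top\delta B .
\end{equation}
With $\|\cdot\|$ denoting the spectral norm, we consider the backward errors
\begin{align}
\eta_2(Y)&=\min\left\{\max\left(\left\|\bb E_1&E_2\eb\right\|,\|F\|\right):\eqref{pert}\text{ holds}\right\},\\
\eta_F(Y)&=\min\left\{\max\left(\|E_1\|_F,\|E_2\|_F,\|F\|_F\right):\eqref{pert}\text{ holds}\right\}.
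\end{align}
A minimum over the empty set is $\infty$. The \emph{standard tolerances} are $\alpha=\|A\|_F$, $\beta=\|B\|_F$ and $\gamma=\|C\|_F$. Elementary norm inequalities give
\begin{equation}\label{equiv}
\eta_2(Y)/\sqrt2\le\eta_F(Y)\le\sqrt n\,\eta_2(Y).
\end{equation}
The backward error defined by three separate spectral norms lies between $\eta_2(Y)/\sqrt2$ and $\eta_2(Y)$.

When the coefficients enter an equation linearly, the backward error is essentially a linear least squares problem. In this way Higham~\cite{Higham1993} treated the Sylvester equation and showed that the backward error can exceed the relative residual by any factor. Related analyses exist for coupled Sylvester equations~\cite{Kagstrom1994}, for Riccati equations with linearly entering coefficients~\cite{GhavimiLaub1995}, and for the $\star$-Sylvester equation~\cite{Diao2016}. See~\cite{Fasi2026} for recent work on Higham's analysis.

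The last term of~\eqref{pert} rules out this approach. Chiang~\cite[Section~5.1]{Chiang2013} bounded the residual in terms of $\eta_F$, with the standard tolerances, and stated as an open problem the determination of the backward error from the residual. For other equations whose coefficients enter nonlinearly, the results known to us are estimates, such as those of Sun~\cite{Sun1997} for the discrete-time Riccati equation, or concern the vectorized linear system rather than the coefficients~\cite{DeTeran2019}. The following remark shows that the quadratic term cannot be dropped, even if the resulting estimate is very small.

\begin{Remark}\label{rem1}
Take the standard tolerances, and define the linearized backward error by deleting the last term of~\eqref{pert}. Both equations below are uniquely solvable, and the conclusions hold for $\eta=\eta_2$ and for $\eta=\eta_F$.
\begin{enumerate}
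\item Let $L>0$, $A=B^\top=Le_1e_2^\top$, $C=e_1e_1^\top$ and $Y=\diag(L^2+1,1)$, so that $R=e_2e_2^\top$. The linearized equation forces $(\delta C)_{22}=1$, and the linearized backward error is $1$. However, $\delta A=\delta B^\top=(L^2+1)^{-1/2}e_2e_1^\top$ and $\delta C=0$ satisfy~\eqref{pert}. Hence $\eta\le L^{-2}$.
\item Let $0<h\le1/5$, $G=(e_1+he_2)e_1^\top$, $A=(1+h)G$, $B=G^\top$, $C=0$ and $Y=\diag(1,-h^2)$. The linearized equation is solved by $\delta A=-hG-he_2e_1^\top$ and $\delta B=-h(1+h)^{-1}e_1e_2^\top$, so the linearized backward error is at most $2h$. However, \eqref{pert} implies $\det(A+\delta A)\det(B+\delta B)=1$. Since $A$ and $B$ have rank one, $\alpha\beta\eta(1+\eta)\ge1$. Hence $\eta>1/2$.
\end{enumerate}
\end{Remark}

The work has three parts. First, we determine $\eta_2(Y)$ for all $A$, $B$, $C$ and $Y$. If $Y$ is nonsingular and $\alpha,\beta>0$, the result reads
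\begin{equation}\label{main}
\boxed{\;\eta_2(Y)=\sup_{t>0}\ \sigma_{n+1}\left(\bb \dfrac{A}{\alpha}&\dfrac{Y-C}{\sqrt{\gamma^2+t^2}}\\[4mm] \dfrac{t\,Y^{-\top}}{\alpha\beta}&\dfrac{t\,B}{\beta\sqrt{\gamma^2+t^2}}\eb\right),\;}
\end{equation}
where $\sigma_j$ is the $j$-th largest singular value. The general result is expressed through $R$. It applies also to the Stein equation and to linear matrix equations with any number of terms, and it shows that complex perturbations do no better than real ones.

Second, we treat Lyapunov and Riccati equations, where the same perturbation occurs on both sides of $Y$. We obtain their exact backward error for spectral-norm perturbations of the system matrix, the Riccati equation being taken in Lur'e form. A special case is the spectral-norm distance to the $J$-orthogonal matrices.

Finally, we consider computation. For rational data the inequality $\eta_2(Y)\le\epsilon$ can be decided in polynomial time. Deciding $\eta_F(Y)\le\epsilon$ is NP-hard, even for diagonal matrices. Thus, unless $\mathrm{P}=\mathrm{NP}$, the problem of~\cite{Chiang2013} has no efficiently computable exact answer in its original norm, while \eqref{equiv} answers it within a factor $\sqrt{2n}$.

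Our main step is to view a perturbation as a subspace on which two quadratic forms are nonnegative. Over $\mathbb{C}$, the criterion for such a subspace to exist (Lemma~\ref{two}) can be deduced from the theorem of Li and Sze~\cite{LiSze2008} on higher rank numerical ranges. For one-dimensional subspaces it is a form of Yuan's lemma~\cite{Yuan1990}. Like~\cite{LiSze2008}, we use a congruence form and pair blocks of opposite signs. We give a full proof because we need real subspaces and an algorithm. Formula~\eqref{main} is of the same type as Doyle's scaling formula for two full blocks~\cite{Doyle1982}, the formula for real perturbation values~\cite{BRQ1998}, and Malyshev's formula~\cite{Malyshev1999}.

In Section~2 we find when an equation of the form~\eqref{pert} has a solution of prescribed norm. Section~3 gives the backward error of linear matrix equations, and Section~4 that of Lyapunov and Riccati equations. Algorithms and complexity are discussed in Section~5, and Section~6 concludes the paper.

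\section{Solvability conditions of the perturbation equation}
Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $(\cdot)^*$ be the conjugate transpose. For a Hermitian matrix $Q$ we write $Q(z)=z^*Qz$. Its eigenvalues are $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$, and $\pi(Q)$ and $\nu(Q)$ count the positive and the negative ones. Both counts are lower semicontinuous in $Q$.

We use Douglas's lemma~\cite{Douglas1966} in the following form. If $K$ and $L$ have the same number of columns, then $EK=L$ has a solution with $\|E\|\le\epsilon$ if and only if $\|Lz\|\le\epsilon\|Kz\|$ for all $z$. In that case $E=LK^\dagger$ is such a solution, where $K^\dagger$ is the Moore--Penrose inverse.

\begin{Lemma}\label{two}
Let $Q_1,Q_2\in\F^{N\times N}$ be Hermitian and let $0\le d\le N$. There is a subspace of $\F^N$ of codimension $d$ on which both forms are nonnegative if and only if
\begin{equation}\label{cond}
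\nu(Q_1+sQ_2)\le d\quad\text{for all }s>0 .
\end{equation}
\end{Lemma}
\textbf{Proof}.
Necessity is clear, since $Q_1+sQ_2$ is nonnegative on such a subspace.

Call the pair \emph{generic} if $Q_1$ and $Q_2$ are nonsingular and the $N$ roots $\mu$ of $\det(Q_1+\mu Q_2)$ are distinct. For a generic pair we shall construct a subspace on which both forms are positive definite, and whose dimension equals $\pi(Q_1+s_0Q_2)$ for some $s_0>0$ that is not a root.

Choose a basis of $\mathbb{C}^N$ consisting of eigenvectors, $(Q_1+\mu Q_2)v_\mu=0$. If $\F=\mathbb{R}$, take $v_{\bar\mu}=\overline{v_\mu}$. From
\[
v_{\mu'}^*Q_1v_\mu=-\mu\,v_{\mu'}^*Q_2v_\mu=-\overline{\mu'}\,v_{\mu'}^*Q_2v_\mu
\]
we see that $v_\mu$ and $v_{\mu'}$ are orthogonal for both forms unless $\mu'=\bar\mu$. Since $Q_2$ is nonsingular, $\bar\mu$ is a root whenever $\mu$ is, and $c_\mu=v_{\bar\mu}^*Q_2v_\mu\ne0$. So both forms are block diagonal in this basis, with blocks of order one and two. For real $\mu$ we normalize $c_\mu=\pm1$, and then
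\[
Q_2(v_\mu)=c_\mu,\qquad Q_1(v_\mu)=-\mu c_\mu,\qquad (Q_1+sQ_2)(v_\mu)=c_\mu(s-\mu).
\]
We now select vectors in $\F^N$ on which both forms are positive, and record the contribution of each block to $\pi(Q_1+sQ_2)$ for $s>0$.
\begin{itemize}
\item[a.] \emph{A nonreal pair $\mu,\bar\mu$.} The block of $Q_1+sQ_2$ has zero diagonal and off-diagonal entry $(s-\mu)c_\mu\neq0$, so it contributes one for every $s$. The vector $z=\zeta v_\mu+\bar\zeta v_{\bar\mu}$ lies in $\F^N$ and satisfies
\[
Q_2(z)=2\re(\zeta^2c_\mu),\qquad Q_1(z)=-2\re(\mu\zeta^2c_\mu).
\]
As $\mu$ is not real, some $\zeta\in\mathbb{C}$ makes both numbers positive. Select this $z$.

\item[b.] \emph{A negative root $\mu$.} If $c_\mu=1$, it contributes one for every $s$, and we select $v_\mu$. If $c_\mu=-1$, it contributes nothing.

\item[c.] \emph{The positive roots.} Call $\mu$ \emph{opening} if $c_\mu=1$ and \emph{closing} if $c_\mu=-1$. An opening root contributes when $s>\mu$, and a closing root when $s<\mu$. Scan the positive roots in increasing order. Match each closing root with the latest opening root that is still unmatched, if there is one. For each matched pair $\mu<\mu'$ select $z=v_\mu+\zeta v_{\mu'}$, with $\zeta$ real and $\mu/\mu'<\zeta^2<1$. Then $Q_2(z)=1-\zeta^2>0$ and $Q_1(z)=\zeta^2\mu'-\mu>0$.
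\end{itemize}
Let $s_0$ be slightly larger than the last unmatched closing root, or slightly larger than $0$ if there is none. When the scan passes $s_0$, no opening root is waiting for a partner. Each matched pair therefore lies on one side of $s_0$ and contributes exactly one at $s_0$. Unmatched closing roots lie to the left of $s_0$ and unmatched opening roots to the right, so they contribute nothing. Hence the number of selected vectors is $\pi(Q_1+s_0Q_2)$. These vectors involve disjoint sets of blocks, so both forms are positive definite on their span. This completes the construction.

Now let any pair satisfy~\eqref{cond}. Generic pairs are dense, because the other pairs lie in the zero set of a polynomial which does not vanish on all diagonal pairs. So there are generic pairs $(Q_1^{(j)},Q_2^{(j)})\to(Q_1,Q_2)$ with $Q_i^{(j)}-Q_i$ positive definite for $i=1,2$. By~\eqref{cond}, $\pi(Q_1^{(j)}+sQ_2^{(j)})\ge N-d$ for all $s>0$. The construction gives a subspace $\mathcal{S}_j$ of dimension $N-d$ on which both $Q_i^{(j)}$ are positive definite. The Grassmannian is compact, and any limit point of $\{\mathcal{S}_j\}$ has the required property.
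\eop

Equation~\eqref{pert} is a special case of the bilinear equation
\begin{equation}\label{bil}
R=EU+VF+EWF
\end{equation}
in the unknowns $E\in\F^{m\times p}$ and $F\in\F^{q\times n}$. Here $R\in\F^{m\times n}$, $U\in\F^{p\times n}$, $V\in\F^{m\times q}$ and $W\in\F^{p\times q}$ are arbitrary. Let $\omega(R,U,V,W)$ be the minimum of $\max(\|E\|,\|F\|)$ over all solutions. For $t>0$ put
\[
K_t=\bb U&W\\ tI_n&0\eb,\qquad L_t=\bb R&-V\\0&tI_q\eb,
\]
and
\[
\varphi(t)=\min\left\{\epsilon\ge0:\nu(\epsilon^2K_t^*K_t-L_t^*L_t)\le q\right\}.
\]
If $K_t$ has full column rank, then $\varphi(t)$ is the $(q+1)$-st largest generalized singular value of the pair $(L_t,K_t)$.

\begin{Theorem}\label{thmbil}
Let $\epsilon\ge0$. Equation~\eqref{bil} has a solution over $\F$ with $\|E\|\le\epsilon$ and $\|F\|\le\epsilon$ if and only if
\begin{equation}\label{crit}
\nu(\epsilon^2K_t^*K_t-L_t^*L_t)\le q\quad\text{for all }t>0 .
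\end{equation}
Consequently $\omega(R,U,V,W)=\sup_{t>0}\varphi(t)$. If $R$ is square and nonsingular, then
\begin{equation}\label{resform}
\frac1{\omega(R,U,V,W)}=\inf_{t>0}\sigma_n\left(\bb UR^{-1}&t^{-1}(W+UR^{-1}V)\\ tR^{-1}&R^{-1}V\eb\right).
\end{equation}
\end{Theorem}
\textbf{Proof}.
On $\F^n\times\F^q$ define the forms
\begin{equation}\label{forms}
\begin{aligned}
Q_1(x,f)&=\epsilon^2\|Ux+Wf\|^2-\|Rx-Vf\|^2,\\
Q_2(x,f)&=\epsilon^2\|x\|^2-\|f\|^2 .
\end{aligned}
\end{equation}
Then $Q_1+t^2Q_2=\epsilon^2K_t^*K_t-L_t^*L_t$.

An $n$-dimensional subspace on which $Q_2\ge0$ contains no vector $(0,f)$ with $f\neq0$. Such subspaces are therefore exactly the graphs $\{(x,Fx):x\in\F^n\}$ with $\|F\|\le\epsilon$. The form $Q_1$ is nonnegative on this graph if and only if
\[
\|(R-VF)x\|\le\epsilon\|(U+WF)x\|\quad\text{for all }x .
\]
By Douglas's lemma, this means that $R-VF=E(U+WF)$ for some $E$ with $\|E\|\le\epsilon$, which is~\eqref{bil}. Lemma~\ref{two} with $d=q$ now gives~\eqref{crit}. The left side of~\eqref{crit} is nonincreasing in $\epsilon$, so $\omega=\sup_t\varphi(t)$.

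If $R$ is nonsingular, so is $L_t$, and $Z_t=K_tL_t^{-1}$ is the matrix in~\eqref{resform}. The matrix in~\eqref{crit} is congruent to $\epsilon^2Z_t^*Z_t-I_{n+q}$. It has at most $q$ negative eigenvalues exactly when $\epsilon\sigma_n(Z_t)\ge1$.
\eop

The same argument gives an Eckart--Young theorem for two independent blocks. For a square complex matrix and a rank drop of one, it reduces to the case of two full blocks in~\cite{Doyle1982}.

\begin{Corollary}\label{EY}
Let $G=[G_{ij}]_{i,j=1}^2$ be a block matrix over $\F$, and let $r\ge0$ be smaller than both dimensions of $G$. Then
\begin{multline*}
\min\left\{\max(\|E\|,\|F\|):\rank\bb G_{11}+E&G_{12}\\G_{21}&G_{22}+F\eb\le r\right\}\\
=\sup_{t>0}\sigma_{r+1}\left(\bb G_{11}&t^{-1}G_{12}\\ tG_{21}&G_{22}\eb\right).
\end{multline*}
\end{Corollary}
\textbf{Proof}.
For $z=(z_1,z_2)$ let $Q_i(z)=\epsilon^2\|z_i\|^2-\|G_{i1}z_1+G_{i2}z_2\|^2$. By Douglas's lemma, perturbations of norm at most $\epsilon$ can put a given subspace into the kernel if and only if both forms are nonnegative on it. In the variables $(z_1,tz_2)$, the form $Q_1+t^2Q_2$ has the matrix $\epsilon^2I-G_t^*G_t$, where $G_t$ is the scaled matrix in the statement. Apply Lemma~\ref{two} with $d=r$.
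\eop

\section{The backward error of linear matrix equations}
\subsection{The $\top$-Stein equation}
With $E=\bb E_1&E_2\eb$, Eq.~\eqref{pert} is Eq.~\eqref{bil} for $q=n$ and
\begin{equation}\label{UVW}
U=\bb\alpha Y^\top B\\ \gamma I_n\eb,\qquad V=\beta AY^\top,\qquad W=\bb\alpha\beta Y^\top\\0\eb .
\end{equation}

\begin{Theorem}\label{thmmain}
Let $A,B,C,Y\in\mathbb{R}^{n\times n}$ and $\alpha,\beta,\gamma\ge0$ be arbitrary, and define $\varphi$ from the residual $R$ and the matrices~\eqref{UVW}. Then
\begin{enumerate}
\item $\eta_2(Y)=\sup_{t>0}\varphi(t)$, and this value does not change if complex perturbations are allowed;
\item if $R$ is nonsingular, then $1/\eta_2(Y)$ equals the right side of~\eqref{resform};
\item if $Y$ is nonsingular and $\alpha,\beta>0$, then formula~\eqref{main} holds.
\end{enumerate}
\end{Theorem}
\textbf{Proof}.
Parts 1 and 2 follow from Theorem~\ref{thmbil}, since condition~\eqref{crit} does not depend on the field.

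For part 3, put $y=Y^\top(Bx+\beta f)$. The forms~\eqref{forms} satisfy
\begin{align*}
(Q_1+t^2Q_2)(x,f)={}&\epsilon^2\left(\alpha^2\|y\|^2+(\gamma^2+t^2)\|x\|^2\right)\\
&-\|(Y-C)x-Ay\|^2-\frac{t^2}{\beta^2}\|Bx-Y^{-\top}y\|^2 .
\end{align*}
The change of variables $(x,f)\mapsto w=(-\alpha y,\sqrt{\gamma^2+t^2}\,x)$ is invertible. It turns this form into $\epsilon^2\|w\|^2-\|G_tw\|^2$, where $G_t$ is the matrix in~\eqref{main}. Hence \eqref{crit} says that $\sigma_{n+1}(G_t)\le\epsilon$ for all $t>0$.
\eop

\begin{Remark}
Each single value of $t$ gives a lower bound on $\eta_2(Y)$. The matrix in~\eqref{main} has rank $n+\rank R$, so its $(n+1)$-st singular value vanishes exactly when $Y$ solves~\eqref{TS}.
\end{Remark}

\subsection{Equations with several terms}
Consider the equation
\begin{equation}\label{multi}
\sum_{i=1}^kA_iX^{(i)}B_i=C,\qquad X^{(i)}\in\{X,X^\top\},
\end{equation}
with matrices over $\F$ of any compatible sizes. Perturb $A_i$, $B_i$ and $C$ by $\alpha_iE_i$, $\beta_iF_i$ and $-\gamma E_0$. A zero tolerance keeps a coefficient exact, so the Sylvester, Stein and $\top$-Sylvester equations are included. Let $E=\bb E_1&\cdots&E_k&E_0\eb$, and let $F$ be the block column of the $F_i$. The backward error of $Y$ is the least value of $\max(\|E\|,\|F\|)$ for which $Y$ solves the perturbed equation.

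\begin{Corollary}\label{cormulti}
The backward error of $Y$ for Eq.~\eqref{multi} equals $\sup_{t>0}\varphi(t)$, where $\varphi$ is defined from
\begin{gather*}
R=C-\sum_{i=1}^kA_iY^{(i)}B_i,\qquad V=\bb\beta_1A_1Y^{(1)}&\cdots&\beta_kA_kY^{(k)}\eb,\\
U=\bb\alpha_1Y^{(1)}B_1\\ \vdots\\ \alpha_kY^{(k)}B_k\\ \gamma I\eb,\qquad
W=\bb\alpha_1\beta_1Y^{(1)}\oplus\cdots\oplus\alpha_k\beta_kY^{(k)}\\0\eb .
\end{gather*}
\end{Corollary}
\textbf{Proof}.
Expanding the perturbed equation gives~\eqref{bil} with these matrices. Apply Theorem~\ref{thmbil}.
\eop

\begin{Remark}
We group the perturbations into two blocks because Lemma~\ref{two} fails for three forms. On $\mathbb{R}^2$ let $Q_j(\cos\phi,\sin\phi)=\cos(2\phi-2\pi j/3)+1/4$ for $j=1,2,3$. Every positive combination has positive trace, and hence at most one negative eigenvalue. Yet at each $\phi$ one of the three forms is at most $-1/4$.
\end{Remark}

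\section{The backward error of Lyapunov and Riccati equations}
For symmetric equations the two perturbations in~\eqref{bil} are adjoint to each other. We are led to the Hermitian matrix function
\begin{equation}\label{PF}
P(F)=P_0+U^*F+F^*U+F^*WF,\qquad F\in\F^{q\times k},
\end{equation}
where $P_0\in\F^{k\times k}$ and $W\in\F^{q\times q}$ are Hermitian and $U\in\F^{q\times k}$. Put
\begin{equation}\label{HJ}
H=\bb P_0&U^*\\U&W\eb,\qquad J_\epsilon=\bb\epsilon^2I_k&0\\0&-I_q\eb .
\end{equation}
Then $x^*P(F)x=H(x,Fx)$. We first need a version of Lemma~\ref{two} with one equality.

\begin{Lemma}\label{eq}
Let $J,H\in\F^{N\times N}$ be Hermitian and let $0\le d\le N$. If $\nu(J+tH)\le d$ for all real $t$, then there is a subspace of codimension $d$ on which $J$ is nonnegative and $H$ vanishes.
\end{Lemma}
\textbf{Proof}.
For each $j\ge1$ the pair $J+jH$, $J-jH$ satisfies~\eqref{cond}. So there is a subspace $\mathcal{S}_j$ of codimension $d$ on which $j|H(z)|\le J(z)$. Take a limit point of $\{\mathcal{S}_j\}$.
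\eop

\begin{Theorem}\label{thmherm}
Let $\epsilon\ge0$ and $0\le a,b\le k$. There is $F\in\F^{q\times k}$ with
\[
\|F\|\le\epsilon,\qquad\pi(P(F))\le a,\qquad\nu(P(F))\le b
\]
if and only if
\begin{equation}\label{hermcrit}
\nu(J_\epsilon+tH)\le q+b\quad\text{and}\quad\nu(J_\epsilon-tH)\le q+a\quad\text{for all }t>0 .
\end{equation}
\end{Theorem}
\textbf{Proof}.
If such an $F$ exists, then $J_\epsilon\ge0$ on its graph. The graph contains a subspace of dimension $k-b$ on which $H\ge0$, and one of dimension $k-a$ on which $H\le0$. This gives~\eqref{hermcrit}.

Conversely, assume~\eqref{hermcrit} and let $\epsilon'>\epsilon$. Then \eqref{hermcrit} holds for $J_{\epsilon'}$ too. Since $J_{\epsilon'}$ is nonsingular, there is $\delta>0$ with $\nu(J_{\epsilon'}+tH)=q$ for $|t|\le\delta$. Define
\[
\widetilde J=J_{\epsilon'}\oplus(-\delta I_b)\oplus(-\delta I_a),\qquad\widetilde H=H\oplus I_b\oplus(-I_a).
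\]
The numbers of negative eigenvalues of the three summands of $\widetilde J+t\widetilde H$ are at most
\[
(q,b,a)\ \text{ if }|t|\le\delta,\qquad(q+b,0,a)\ \text{ if }t>\delta,\qquad(q+a,b,0)\ \text{ if }t<-\delta .
\]
By Lemma~\ref{eq} with $d=q+a+b$, there is a $k$-dimensional subspace on which $\widetilde J\ge0$ and $\widetilde H=0$. The first property shows that it is a graph $\{(x,Fx,G_1x,G_2x):x\in\F^k\}$ with $\|F\|\le\epsilon'$. The second gives
\[
P(F)=G_2^*G_2-G_1^*G_1 .
\]
Here $G_2$ has $a$ rows and $G_1$ has $b$ rows, so $\pi(P(F))\le a$ and $\nu(P(F))\le b$. Let $\epsilon'\to\epsilon$ and pass to a convergent subsequence of the matrices $F$. The bounds on $\pi$ and $\nu$ persist by lower semicontinuity.
\eop

The two conditions in~\eqref{hermcrit} involve $a$ and $b$ separately. In particular, if $P$ is positive semidefinite at one point of the ball $\|F\|\le\epsilon$ and negative semidefinite at another, then it vanishes somewhere in the ball.

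Now take a system matrix and a Hermitian approximate solution,
\[
\Sigma=\bb A&B\\C&D\eb\in\F^{(n+p)\times(n+m)},\qquad Y=Y^*\in\F^{n\times n},
\]
where $n\ge1$ and $m,p\ge0$. Put $M=Y\oplus I_p$ and $M_0=Y\oplus0_m$. In discrete time let
\begin{equation}\label{disc}
\Pi(\Sigma)=\Sigma^*M\Sigma-M_0=\bb A^*YA-Y+C^*C&A^*YB+C^*D\\ B^*YA+D^*C&B^*YB+D^*D\eb,
\end{equation}
and in continuous time let
\begin{equation}\label{cont}
\Pi(\Sigma)=\bb A^*Y+YA+C^*C&YB+C^*D\\ B^*Y+D^*C&D^*D\eb .
\end{equation}
The algebraic Riccati equation states that the Schur complement of the $(2,2)$ block of $\Pi(\Sigma)$ is zero. Its \emph{Lur'e form} is
\begin{equation}\label{lure}
\Pi(\Sigma)\text{ is positive semidefinite and }\rank\Pi(\Sigma)\le m .
\end{equation}
The two are equivalent whenever the $(2,2)$ block is positive definite. For $m=0$, \eqref{lure} is the Lyapunov equation. Define
\[
\eta_R(Y)=\min\left\{\|F\|:\eqref{lure}\text{ holds with }\Sigma+F\text{ in place of }\Sigma\right\}.
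\]
The function $\Pi(\Sigma+F)$ has the form~\eqref{PF}, with $k=n+m$, $q=n+p$, $P_0=\Pi(\Sigma)$ and
\begin{equation}\label{UW}
\begin{aligned}
U&=M\Sigma,&W&=M&&\text{for~\eqref{disc}},\\
U&=\bb Y&0\\C&D\eb,&W&=0_n\oplus I_p&&\text{for~\eqref{cont}}.
\end{aligned}
\end{equation}

\begin{Theorem}\label{thmric}
Let $H$ and $J_\epsilon$ be given by~\eqref{HJ} and~\eqref{UW}.
\begin{enumerate}
\item In discrete and in continuous time, $\eta_R(Y)\le\epsilon$ if and only if
\[
\nu(J_\epsilon+tH)\le n+p\quad\text{and}\quad\nu(J_\epsilon-tH)\le n+p+m\quad\text{for all }t>0 .
\]
\item In discrete time, if $Y$ is nonsingular and $\ell=\pi(Y)+p$, then
\begin{equation}\label{ricform}
\eta_R(Y)=\sup_{\tau>0}\ \max_{1\le j\le n}\left|\lambda_{\ell+j}(T_\tau)\right|,\qquad T_\tau=\bb\tau M_0&\Sigma^*\\ \Sigma&(\tau M)^{-1}\eb .
\end{equation}
\end{enumerate}
\end{Theorem}
\textbf{Proof}.
Part 1 is Theorem~\ref{thmherm} with $a=m$ and $b=0$.

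For part 2, let $\epsilon>0$ and $t=\epsilon\tau$ with $\tau\ne0$ real. Consider the form
\[
\Phi(x,f,w)=\epsilon^2\|x\|^2-t\,x^*M_0x-\|f\|^2-2\re\left(w^*(\Sigma x+f)\right)-w^*(tM)^{-1}w .
\]
Completing the square in $w$ shows that $\Phi$ is congruent to $(J_\epsilon+tH)\oplus(-(tM)^{-1})$. Completing the square in $f$ shows that it is congruent to
\[
(-I_q)\oplus\bb\epsilon^2I-tM_0&-\Sigma^*\\-\Sigma&I-(tM)^{-1}\eb .
\]
The second summand is congruent to $\epsilon I-T_\tau$ by means of $\epsilon^{-1/2}I_k\oplus\epsilon^{1/2}I_q$. Therefore
\[
\nu(J_\epsilon+tH)=q-\pi(\tau M)+\nu(\epsilon I-T_\tau).
\]
Now let $\tau>0$. Since $\pi(M)=\ell$, the first condition of part 1 says that $\lambda_{\ell+1}(T_\tau)\le\epsilon$. We have $\pi(-M)=q-\ell$, and $T_{-\tau}$ is similar to $-T_\tau$. So the second condition says that $T_\tau$ has at most $m+q-\ell$ eigenvalues below $-\epsilon$. As $T_\tau$ has order $n+m+q$, this means $\lambda_{\ell+n}(T_\tau)\ge-\epsilon$. Thus the two sides of~\eqref{ricform} are at most $\epsilon$ for the same values of $\epsilon>0$, and they are equal.
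\eop

The case $m=p=0$ solves a matrix nearness problem.

\begin{Corollary}
Let $J=I_\ell\oplus(-I_{n-\ell})$ and $A\in\F^{n\times n}$. Then
\[
\min\left\{\|A-Z\|:Z\in\F^{n\times n},\ Z^*JZ=J\right\}=\sup_{\tau>0}\max_{1\le j\le n}\left|\lambda_{\ell+j}\left(\bb\tau J&A^*\\A&\tau^{-1}J\eb\right)\right| .
\]
\end{Corollary}

\begin{Remark}
\begin{enumerate}
\item Suppose that $m\geq1$, that $D$ has full column rank and, in discrete time, that $Y$ is positive semidefinite. Then the $(2,2)$ block of $\Pi(\Sigma+F)$ is positive definite whenever $\|F\|<\sigma_m(D)$. So if $\eta_R(Y)<\sigma_m(D)$, then $\eta_R(Y)$ is also the exact backward error of the Riccati equation in its usual form.
\item An unfactored Hermitian constant term can be handled within a factor $\sqrt2$. For $X=A^*XA+C$, split $F$ into two block rows $F_1,F_2$, and put $\delta A=\alpha F_1$ and $\delta C=\gamma(F_2+F_2^*)/2$ with $\alpha,\gamma>0$. The perturbed equation is $P(F)=0$, where
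\[
P_0=A^*YA+C-Y,\qquad U=\bb\alpha YA\\ \gamma I/2\eb,\qquad W=\alpha^2Y\oplus0 .
\]
Theorem~\ref{thmherm} with $a=b=0$ gives the least $\|F\|$. This number lies between $1$ and $\sqrt2$ times the least value of $\max(\|\delta A\|/\alpha,\|\delta C\|/\gamma)$ over admissible perturbations with $\delta C$ Hermitian.
\end{enumerate}
\end{Remark}

\section{Computational methods and complexity}
\subsection{An eigenvalue method}
The proof of Lemma~\ref{two} gives a test for $\eta_2(Y)\le\epsilon$ which needs no search over $t$. Form the matrices $Q_1,Q_2$ of order $2n$ from~\eqref{forms} and~\eqref{UVW}, and suppose that the pair is generic.
\begin{enumerate}
\item Compute the eigenvalues and eigenvectors of the pencil $Q_1+\mu Q_2$, and select vectors by rules a--c in the proof of Lemma~\ref{two}.
\item If fewer than $n$ vectors are selected, then $\nu(Q_1+s_0Q_2)>n$. The value $t=\sqrt{s_0}$ certifies that $\eta_2(Y)>\epsilon$.
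\item Otherwise let $n$ selected vectors be the columns of $\bb Z_1\\Z_2\eb$, with $Z_1$ square, and put
\[
F=Z_2Z_1^{-1},\qquad\bb E_1&E_2\eb=(R-VF)(U+WF)^\dagger .
\]
These two real matrices have norm at most $\epsilon$ and give a solution of~\eqref{pert}.
\end{enumerate}
One test costs one eigenvalue problem of order $2n$ and $O(n^3)$ further operations, and it can be used for bisection on $\epsilon$. We do not analyze its rounding errors.

\subsection{Exact decision in the spectral norm}
For rational data, genericity is not needed.

\begin{Theorem}\label{thmP}
For rational data, tolerances and $\epsilon\ge0$, one can decide in polynomial time whether $\eta_2(Y)\le\epsilon$. The same holds for $\eta_R(Y)$ and for the backward error in Corollary~\ref{cormulti}.
\end{Theorem}
\textbf{Proof}.
By Theorems~\ref{thmbil} and~\ref{thmric}, it suffices to compute $\max_{s>0}\nu(Q_1+sQ_2)$ for rational symmetric $Q_1,Q_2$. Compute
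\[
\det(\lambda I-Q_1-sQ_2)=\sum_jc_j(s)\lambda^j
\]
by interpolation, and let $c$ be the nonzero polynomial $c_j$ of least index. The roots of $c$ cut $(0,\infty)$ into open intervals. On each interval the rank of $Q_1+sQ_2$ is constant, and hence so is its inertia. By lower semicontinuity, the maximum of $\nu$ is attained in one of these intervals. Real root isolation gives a rational point in each of them in polynomial time~\cite{BPR2006}. At each point, $\nu$ is read from the characteristic polynomial by Descartes' rule of signs, which is exact because all roots are real.
\eop

\subsection{The Frobenius norm}
We return to the backward error exactly as it is defined in~\cite{Chiang2013}. We reduce from \textsc{Partition}, which is NP-complete~\cite{GJ1979}: given positive integers $w_1,\dots,w_k$ with even sum $2h$, decide whether some of them add up to $h$. A strongly graded $Y$ will force each index to be paid for either in $\delta A$ or in $\delta B$. The next lemma shows that nondiagonal perturbations cannot reduce this cost appreciably.

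\begin{Lemma}\label{nested}
Let $A=\diag(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_k\ge0$, where $k\le n$. Let $A'\in\mathbb{R}^{n\times n}$, and let $A_i'$ consist of its first $i$ columns. Suppose that $\theta>0$ is not a singular value of any $A'_i$, $1\le i\le k$. Let $r_i$ be the number of singular values of $A_i'$ above $\theta$, with $r_0=0$, and let $\mathcal{I}=\{i:r_i>r_{i-1}\}$. Then $r_i-r_{i-1}\in\{0,1\}$ and
\[
\Big(\sum_{i\le k,\ i\notin\mathcal{I}}a_i^2\Big)^{1/2}\le\|A'-A\|_F+\theta\sqrt k .
\]
\end{Lemma}
\textbf{Proof}.
The first claim follows from interlacing. On $\mathcal{V}_i=\operatorname{span}(e_1,\dots,e_i)$, the form $\theta^2\|v\|^2-\|A'v\|^2$ has $i-r_i$ positive eigenvalues. A subspace on which a form is positive definite can be enlarged to such a subspace of maximal dimension, by splitting off its orthogonal complement with respect to the form. So there are nested subspaces $\mathcal{S}_i\subseteq\mathcal{V}_i$ of dimension $i-r_i$ on which this form is positive definite.

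For each $i\notin\mathcal{I}$ choose a unit vector $v_i\in\mathcal{S}_i$ orthogonal to $\mathcal{S}_{i-1}$ in the Euclidean sense. These vectors are the orthonormal columns of a matrix $Z$. They satisfy $\|A'v_i\|\le\theta$, and $\|Av_i\|\ge a_i$ because $v_i\in\mathcal{V}_i$. The result follows from $\|AZ\|_F\le\|A-A'\|_F+\|A'Z\|_F$.
\eop

\begin{Theorem}\label{thmNP}
With the standard tolerances, it is NP-hard to decide whether $\eta_F(Y)\le\epsilon$. This holds even if $A$, $B$, $C$ and $Y$ are rational diagonal matrices and Eq.~\eqref{TS} is uniquely solvable.
\end{Theorem}
\textbf{Proof}.
Take an instance of \textsc{Partition}. After sorting and doubling, we may assume $w_1\ge\dots\ge w_k\ge2$, so that $h\ge k$. By rounding square roots upward on a common grid, choose positive rationals $a_1\ge\dots\ge a_k$ and $g$ with
\[
w_i\le a_i^2\le w_i+\frac1{8k},\qquad h+\frac18\le g^2\le h+\frac14 .
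\]
Put $n=k+1$, $\kappa=1/(2560h^3)$, $\epsilon=\kappa^{k+1}$ and
\[
A=B=\diag(a_1,\dots,a_k,g/\epsilon),\qquad C=Y=\diag(\kappa,\kappa^2,\dots,\kappa^k,0).
\]
These data are computable in polynomial time. All eigenvalues of $A^\top B$ exceed $1$, so \eqref{TS} is uniquely solvable~\cite[Theorem~2.1]{Chiang2013}. Also
\[
h+\frac18\le\epsilon^2\alpha^2=\epsilon^2\beta^2\le h+\frac12,\qquad\gamma\le1 .
\]
With $A'=A+\delta A$ and $B'=B+\delta B$, the perturbed equation reads $A'YB'=-\delta C$. We show that $\eta_F(Y)\le\epsilon$ if and only if a partition exists.

Suppose that $\sum_{i\in\mathcal{I}}w_i=h$. Replace $a_i$ by zero in $A$ for $i\in\mathcal{I}$, and in $B$ for the other $i\le k$. Then $A'YB'=0$, and $\|\delta A\|_F^2$ and $\|\delta B\|_F^2$ are at most $h+1/8$. Hence $\eta_F(Y)\le\epsilon$.

Conversely, suppose that $\eta_F(Y)\le\epsilon$. Then there are $A'$ and $B'$ with
\[
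\|A'-A\|_F^2\le h+\frac12,\qquad\|B'-B\|_F^2\le h+\frac12,\qquad\|A'YB'\|\le\kappa^{k+1}.
\]
For $1\le i\le k$, let $A_i'$ be the first $i$ columns of $A'$, let $B_i'$ be the first $i$ rows of $B'$, and let $Y_i=\diag(\kappa,\dots,\kappa^i)$. Choose $\theta\in[1/(16h),1/(8h)]$ which is not a singular value of any $A_i'$ or $B_i'$. Let $r_i$ and $s_i$ count the singular values of $A_i'$ and $B_i'$ above $\theta$.

Both $\|A_k'\|$ and $\|B_k'\|$ are at most $a_1+\sqrt{h+1/2}\le3\sqrt h$. Since the last diagonal entry of $Y$ is zero,
\begin{equation}\label{small}
\|A_i'Y_iB_i'\|\le\kappa^{k+1}+9h\kappa^{i+1}\le10h\kappa^{i+1}\le\theta^2\kappa^i .
\end{equation}
We claim that
\begin{equation}\label{rs}
r_i+s_i\le i,\qquad1\le i\le k .
\end{equation}
Let $\mathcal{X}\subseteq\mathbb{R}^i$ be spanned by the $r_i$ leading right singular vectors of $A_i'$, and let $\mathcal{Y}\subseteq\mathbb{R}^i$ be spanned by the $s_i$ leading left singular vectors of $B_i'$. If~\eqref{rs} fails, some nonzero $y\in\mathcal{Y}$ has $Y_iy\in\mathcal{X}$. We can write $y=B_i'x$ with $\|y\|>\theta\|x\|$. Then $\|A_i'Y_iB_i'x\|>\theta^2\kappa^i\|x\|$, contrary to~\eqref{small}.

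Let $\mathcal{I}$ and $\mathcal{J}$ be the sets of indices at which $r_i$ and $s_i$ increase. By Lemma~\ref{nested} and $k\le h$,
\[
\sum_{i\notin\mathcal{I}}w_i\le\left(\sqrt{h+\frac12}+\frac1{8\sqrt h}\right)^2<h+1 .
\]
The $w_i$ are integers, so $\sum_{i\in\mathcal{I}}w_i\ge h$. The lemma applied to $(B')^\top$ gives $\sum_{i\in\mathcal{J}}w_i\ge h$. On the other hand, with $w_{k+1}=0$, summation by parts and~\eqref{rs} give
\[
\sum_{i\in\mathcal{I}}w_i+\sum_{i\in\mathcal{J}}w_i=\sum_{i=1}^k(r_i+s_i)(w_i-w_{i+1})\le\sum_{i=1}^ki(w_i-w_{i+1})=2h .
\]
Therefore $\sum_{i\in\mathcal{I}}w_i=h$, and a partition exists.
\eop

\begin{Remark}
Since $Y=Y^\top$ in this construction, Theorem~\ref{thmNP} holds also for the Stein equation $X=AXB+C$. The reduction uses numbers written in binary and concerns exact evaluation. It does not exclude approximations better than~\eqref{equiv}.
\end{Remark}

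\section{Conclusion}
The nonlinear backward error problem for the $\top$-Stein equation has an exact solution in the spectral norm when the perturbations are grouped into two blocks. It is governed by the inertia of one Hermitian pencil. The same principle gives the two-block backward error of linear matrix equations with any number of terms, and the backward error of Lyapunov and Lur'e equations with respect to the system matrix. In the Frobenius norm, our formula gives the backward error of the $\top$-Stein equation within a factor $\sqrt{2n}$, and exact evaluation is NP-hard. We do not know whether $\eta_F$ can be approximated in polynomial time within a factor independent of $n$, or whether the backward error with three separate spectral norms can be evaluated exactly in polynomial time.

\begin{thebibliography}{99}
\bibitem{BPR2006} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
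\bibitem{BRQ1998} B. Bernhardsson, A. Rantzer and L. Qiu, Real perturbation values and real quadratic forms in a complex vector space, \emph{Linear Algebra Appl.} 270 (1998), 131--154.
\bibitem{Chiang2013} C.-Y. Chiang, A note on the $\top$-Stein matrix equation, arXiv:1305.4243, 2013.
\bibitem{DeTeran2019} F. De Ter\'an, B. Iannazzo, F. Poloni and L. Robol, Nonsingular systems of generalized Sylvester equations: an algorithmic approach, arXiv:1709.03783, 2017.
\bibitem{Diao2016} H.-A. Diao, H. Yan and E. K.-W. Chu, Backward errors and small sample condition estimation for $\star$-Sylvester equations, arXiv:1607.01088, 2016.
\bibitem{Douglas1966} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.} 17 (1966), 413--415.
\bibitem{Doyle1982} J. Doyle, Analysis of feedback systems with structured uncertainties, \emph{IEE Proc. D} 129 (1982), 242--250.
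\bibitem{Fasi2026} M. Fasi and B. Hashemi, Conditioning of solutions to the Sylvester equation, arXiv:2609.04050, 2026.
\bibitem{GJ1979} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{GhavimiLaub1995} A. R. Ghavimi and A. J. Laub, Backward error, sensitivity, and refinement of computed solutions of algebraic Riccati equations, \emph{Numer. Linear Algebra Appl.} 2 (1995), 29--49.
\bibitem{Higham1993} N. J. Higham, Perturbation theory and backward error for $AX-XB=C$, \emph{BIT} 33 (1993), 124--136.
\bibitem{Kagstrom1994} B. K{\aa}gstr\"om, A perturbation analysis of the generalized Sylvester equation $(AR-LB,DR-LE)=(C,F)$, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 1045--1060.
\bibitem{LiSze2008} C.-K. Li and N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, \emph{Proc. Amer. Math. Soc.} 136 (2008), 3013--3023.
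\bibitem{Malyshev1999} A. N. Malyshev, A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues, \emph{Numer. Math.} 83 (1999), 443--454.
\bibitem{Sun1997} J.-G. Sun, Backward error for the discrete-time algebraic Riccati equation, \emph{Linear Algebra Appl.} 259 (1997), 183--208.
\bibitem{Yuan1990} Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, \emph{Math. Programming} 47 (1990), 53--63.
\end{thebibliography}

\end{document}
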